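# Keep to the Beat: Efficient Online MDPs without Mixing via Length-Weighted Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learning in a Markov decision process (MDP) with adversarial losses is well understood when every policy mixes quickly. When the MDP is stochastic and only *communicating*, known algorithms either enumerate all policies or call a planning oracle, and it has been open whether polynomial time suffices. We show that it does, although the planning problem is NP-hard. We distinguish two obstacles: Type I Non-Mixing, where a policy keeps its phase forever, and Type II Non-Mixing, where it drifts over the whole horizon. Against Type I, we propose TEMPO, which plans over mixtures of arithmetic progressions and weights the entropy of each by its inverse period. Against Type II, we prove that the marginals of every $n$-state Markov chain are close to such a mixture of weighted mass $\tilde O(n)$. For an MDP of diameter $D$ with a waiting state, TEMPO has regret $\tilde O(D\sqrt{nT}+n\sqrt T+n^7)$ under full information. Under bandit feedback it attains the optimal rate $T^{2/3}$. For deterministic MDPs, we show that the full-information minimax regret is $\tilde\Theta(n\sqrt T)$.

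## 1 Introduction

In an online MDP, a learner moves through a known environment whose losses change arbitrarily, and competes with the best stationary policy in hindsight (Even-Dar et al., 2009). There are no resets. The classical theory assumes that every policy mixes quickly. A policy can then be replaced by its stationary distribution, and the problem becomes online linear optimization (Dick et al., 2014).

This assumption excludes every environment in which the learner can stay put in two different places or follow a fixed route. A natural alternative asks only that the MDP be communicating, so that the learner can travel between any two states. Chandrasekaran and Tewari (2023) obtained $\sqrt T$ regret in this setting, assuming also a state where the learner can wait. Dai et al. (2022) obtained $T^{2/3}$ regret under bandit feedback. Both algorithms take exponential time. Their faster variants need an oracle for the best policy in hindsight, together with an extra assumption or a worse rate. To our knowledge, no polynomial-time algorithm with these rates is known for stochastic transitions.

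We resolve this question with an idea from language model alignment. Rashidinejad and Tian (2024) regularize a policy by Guiaşu's weighted entropy, giving a response $y$ the weight $1/|y|$. The regularizer then grows only logarithmically with the response length. A policy that does not mix also produces objects of variable length, namely the cycles it repeats. Inverse-length weights let one regularizer, with one learning rate, serve all cycle lengths at once. We make four contributions.

**Types of non-mixing.** We isolate periodicity and slow drift as two separate obstacles (Propositions 1 and 2). We also prove that finding the best policy in hindsight is NP-hard (Proposition 3).

**TEMPO: Against Type I Non-Mixing.** We describe the visits of a policy by *beats*, each of which visits one state-action pair along an arithmetic progression of times. TEMPO maximizes past reward plus the length-weighted entropy of a mixture of beats. Its regret scales with the square root of the comparator's weighted mass (Theorem 1).

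**A structure theorem: Against Type II Non-Mixing.** Every stationary policy has weighted mass $\tilde O(n)$, however small its transition probabilities are (Theorem 2).

**Optimal rates in polynomial time.** Together these results give the rates $\sqrt T$ and $T^{2/3}$ in every communicating MDP. For deterministic MDPs with full information, the dependence on $n$ is optimal too (Theorem 3).

## 2 Background and Problem Formulation

### 2.1 Online MDPs

**Protocol.** The MDP has $n$ states, $A$ actions, and $m=nA$ state-action pairs. The transition kernel $K$ and the start state are known. An oblivious adversary fixes losses $\ell_0,\dots,\ell_{T-1}\in[0,1]^m$. In round $t$ the learner is in state $s_t$, plays $a_t$, and pays $\ell_t(u_t)$, where $u_t=(s_t,a_t)$. It then observes $\ell_t$ (full information) or only $\ell_t(u_t)$ (bandit feedback).

**Flows.** A *flow* is a sequence $q=(q_t)_{t<T}$ of distributions on pairs such that $q_0$ is supported on the start state and
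$$\sum_a q_{t+1}(y,a)=\sum_u q_t(u)K(y\mid u).$$
Flows form a polytope. To *follow* $q$ is to play $a$ in state $s$ at time $t$ with probability proportional to $q_t(s,a)$. A policy $\pi$ induces a flow $q^\pi$.

**Performance metric.** The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}\ell_t(u_t)-\min_\pi\sum_{t<T}\langle \ell_t,q^\pi_t\rangle ,$$
where $\pi$ ranges over stationary, possibly randomized, policies. We write $\Lambda=\log(3mT)$. Further notation is in Appendix A.

### 2.2 Communicating MDPs

The *diameter* $D$ is the maximum, over pairs of states, of the least expected travel time from one to the other. The MDP is communicating if $D<\infty$. A *waiting state* has an action that stays there with probability one. Losses depend on time, so the learner must be able to arrive at a state at a prescribed moment.

**Definition 1 (Catch-Up Time).** Let $S_t$ be the set of states reachable at time $t$. Suppose that for all $t$, $s\in S_t$ and $y\in S_{t+L}$, some policy leads from $s$ to $y$ in exactly $L\ge1$ steps with probability at least $p$. Then $\tau=L/p$ is a *catch-up time*.

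**Lemma 1.** *Every communicating MDP has a finite catch-up time. One can take $\tau=O(D^2)$ if there is a waiting state, and $\tau=n^2$ if the MDP is deterministic.*

These bounds are essentially known (Arora et al., 2012; Chandrasekaran and Tewari, 2023), and we prove them in Appendix C.1. Table 1 compares the guarantees.

*Table 1: Regret in communicating MDPs with a waiting state, up to logarithmic factors.*

| Method | Feedback | Regret | Computation |
|---|---|---|---|
| Chandrasekaran and Tewari (2023) | full | $D^2\sqrt{nT}$ | exponential |
| **TEMPO** | full | $D\sqrt{nT}+n\sqrt T+n^7$ | polynomial |
| Dai et al. (2022) | bandit | $A^{1/3}(nDT)^{2/3}$ | exponential |
| Dai et al. (2022) | bandit | $\mathrm{poly}(n,A,D)\,T^{5/6}$ | planning oracle |
| **TEMPO** | bandit | $A^{1/3}(nDT)^{2/3}+\sqrt{n^3AT}+n^7$ | polynomial |

## 3 Non-Mixing in Online MDPs

### 3.1 Type I Non-Mixing

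Type I Non-Mixing occurs when a policy is periodic. Two policies may then share a stationary distribution and still have different losses, because they run in different phases. Changing phase can take much longer than the diameter.

**Proposition 1 (Type I Non-Mixing).** *For every $n\ge5$ with $n\equiv1\pmod 4$, there is a deterministic communicating MDP with $n$ states and two actions with the following property. For $T\ge n^2$, every learner has regret $\Omega(n\sqrt T)$ against deterministic stationary policies on some loss sequence, even with full information.*

The proof is in Appendix C.2. The instance is a ring with a long detour, and each detour shifts the phase by one step. Moving between two good phases takes order $n^2$ rounds. The previous lower bound was $\Omega(\sqrt{nT\log A})$ (Chandrasekaran and Tewari, 2023).

### 3.2 Type II Non-Mixing

Type II Non-Mixing occurs when a policy uses transitions so rare that it never approaches its limiting behavior within the horizon.

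**Proposition 2 (Type II Non-Mixing).** *For every $T$ divisible by $4$, there are a two-state MDP with $\tau=1$ and a loss sequence with the following property. Every sequence of distributions with period $1$ or $2$ has total loss $T/2$, while some stationary policy has loss at most $3T/8$.*

The proof is in Appendix C.3. Competing with the limits of all policies, phases included, is therefore not enough.

### 3.3 Hardness of Planning

One might handle both types by optimizing directly over stationary policies. This is intractable, as we show in Appendix C.4.

**Proposition 3 (Hardness of Planning).** *Given all the losses, finding the best stationary policy is NP-hard, even with two actions, a waiting state and polynomial diameter.*

We therefore need a convex relaxation that contains every stationary policy and is still small enough to learn.

## 4 Against Type I Non-Mixing: Length-Weighted Entropy

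### 4.1 Beats and Their Weighted Entropy

A *beat* $i$ consists of a pair $u[i]$, a *length* $k_i\in\{1,\dots,n\}$, and a nonempty arithmetic progression $J_i\subseteq\{0,\dots,T-1\}$ with difference $k_i$. There are $N\le mnT^2$ beats. Coefficients $c\in\mathbb R_{\ge0}^N$ define the sequence
$$x_t(c)(u)=\sum_{i:\ u[i]=u,\ t\in J_i}c_i .$$

**Definition 2 (Weighted Entropy; Guiaşu, 1971).** With the inverse-length weights $w_i=1/k_i$, set $H_w(c)=-\sum_i w_ic_i\log c_i$. The *weighted mass* of $c$ is $\sum_i w_ic_i$.

**Definition 3 (Representable Flows).** Let $V,M\ge1$ and $\epsilon_t=M/(t+1)$. A flow $q$ is *$(V,M)$-representable* if some $c\ge0$ satisfies, for all $t$,
$$\sum_iw_ic_i\le V,\qquad x_t(c)\le q_t,\qquad \|q_t-x_t(c)\|_1\le\epsilon_t. \tag{1}$$
Let $\mathcal C$ be the set of all $c$ that satisfy (1) for some flow.

The conditions (1) are linear in $(c,q)$, and they force $c\in[0,1]^N$. A trajectory that repeats a cycle of length $k$ consists of $k$ beats of weight $1/k$. Its weighted mass is one for every $k$.

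**Proposition 4 (Length-Free Bounds).** *Let $c\in\mathcal C$.*

1. *We have $0\le H_w(c)\le V\log N+1$.*
2. *Let $B\ge n$ and let $I$ be an interval of at most $B$ rounds. For all vectors $f_t\in\mathbb R^m$,*
$$\sum_i\frac{c_i}{w_i}\Big(\sum_{t\in I\cap J_i}f_t(u[i])\Big)^2\le 2B\sum_{t\in I}\langle x_t(c),f_t^2\rangle .$$

The proof is in Appendix D.1. Part 1 controls the bias of the regularizer, and is the analogue of the entropy bound of Rashidinejad and Tian. Part 2 controls its stability.

### 4.2 TEMPO: Tracking Entropy-Regularized Mixtures of Progressions Online

Divide time into blocks $I_1,I_2,\dots$ of length $B$. Let $\hat\ell_t\ge0$ be the observed loss vector or an estimate of it, and set $g^b_i=\sum_{t\in I_b\cap J_i}\hat\ell_t(u[i])$. Before block $b$, TEMPO solves the convex program
$$c^b=\arg\max_{c\in\mathcal C}\Big\{-\sum_{j<b}\langle g^j,c\rangle+\frac1\eta H_w(c)\Big\} \tag{2}$$
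and takes a flow $q^b$ that goes with $c^b$ in (1).

Consecutive plans need not agree on where the learner is. TEMPO therefore maintains a simulated *guide*, which follows the plans and may jump between states when the plan changes. After a jump, the learner chases the guide, at an expected cost of at most $\tau$. Appendix F gives the pseudocode.

### 4.3 Guarantees and Benefits of the Weights

**Theorem 1 (Regret against Representable Flows).** *Suppose the MDP has catch-up time $\tau$. TEMPO runs in time polynomial in $T$ and the size of the MDP. Its expected loss exceeds that of any $(V,M)$-representable flow by at most*
$$O\Big(\sqrt{V(n+\tau)T\Lambda}+M\Lambda\Big)$$
*under full information, and by at most*
$$O\Big((Vm\tau\Lambda)^{1/3}T^{2/3}+\sqrt{VmnT\Lambda}+M\Lambda\Big)$$
*under bandit feedback.*

The proof is in Appendix D.

**Why inverse length.** A cycle of length $k$ has $k$ coefficients, and each collects about $B/k$ losses in a block. Under Shannon entropy, long cycles determine the range of the regularizer and short cycles determine its stability. The same analysis then loses a factor $\sqrt n$. The weight $1/k$ makes both quantities independent of $k$.

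**Why only the sum must be a flow.** We impose flow conservation on the total, not on the beats of each length separately. Different states can then have different periods, which the next section needs.

## 5 Against Type II Non-Mixing: A Structure Theorem

A drifting policy needs new beats as its distribution changes. The following theorem bounds their total weighted mass, with no dependence on mixing times or transition probabilities.

**Theorem 2 (Every Stationary Policy Is Representable).** *There is an absolute constant $C$ such that, in every MDP with $n$ states, the flow of every stationary policy is $(V,M)$-representable with*
$$V=Cn\Lambda^4,\qquad M=Cn^7\Lambda^2 .$$

The proof is in Appendix E and has three steps.

1. An $n$-state chain can stay coherent only at frequencies near roots of unity of order $O(n)$. The reason is that a polygon with $n$ vertices cannot be almost invariant under a small rotation.
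2. Each state $y$ has one period $k(y)\le n$. Roots of unity incompatible with this period contribute only $\mathrm{poly}(n)/t$ to the probability of being at $y$ at time $t$.
3. Along each residue class modulo $k(y)$, the remaining part is close to a polynomial of degree $O(\Lambda)$ on windows of length about $t/n$. Each window needs weighted mass $O(\Lambda^3)$, and $O(n\Lambda)$ windows cover the horizon.

## 6 Regret Guarantees

**Theorem 3 (Online MDPs without Mixing).** *TEMPO runs in polynomial time and has the following guarantees.*

1. *In every communicating MDP with catch-up time $\tau$,*
$$\mathrm{Reg}_T=\tilde O\big(\sqrt{n(n+\tau)T}+n^7\big)$$
*under full information, and*
$$\mathrm{Reg}_T=\tilde O\big((n^2A\tau)^{1/3}T^{2/3}+\sqrt{n^3AT}+n^7\big)$$
*under bandit feedback.*
2. *In every deterministic communicating MDP, the regret against deterministic stationary policies is $O(n\sqrt{T\Lambda})$ under full information and $O(n(A\Lambda)^{1/3}T^{2/3})$ under bandit feedback.*

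*Proof.* Part 1 combines Theorems 1 and 2.

In part 2, the comparator repeats a cycle of length at most $n$ from round $n$ onward, so its flow is $(1,n)$-representable. Apply Theorem 1 with $\tau=n^2$. The remaining terms are dominated whenever the stated bounds are below $T$. ∎

**The rates in $T$ are optimal.** Up to logarithms, Proposition 1 shows this for full information. For bandit feedback, Dekel et al. (2014) prove a lower bound of $\tilde\Omega(T^{2/3})$ in deterministic communicating MDPs.

**The minimax regret of deterministic MDPs.** By Proposition 1 and part 2, the full-information minimax regret is $\tilde\Theta(n\sqrt T)$ for $T\ge n^2$.

**Comparison with exponential-time methods.** Setting $\tau=O(D^2)$ gives Table 1. The leading bandit term equals that of the exponential-time algorithm of Dai et al. (2022). The full-information bound is linear rather than quadratic in $D$. The exponential-time bounds remain smaller when $T$ is small and, under full information, when $D\ll n^{1/4}$.

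## 7 Discussion

We showed that online MDPs can be learned in polynomial time, at the optimal rates in $T$, without any mixing assumption. Length-weighted entropy handles all periods at once, and the structure theorem reduces slow drift to a small number of periodic pieces.

Several questions remain. For stochastic transitions, a factor $\sqrt n$ separates our leading term from the $\sqrt{\tau T}$ lower bound of Proposition 1. We have not optimized the additive term $n^7$. Our guarantees hold in expectation, for known transitions and an oblivious adversary.

## References

- R. Arora, O. Dekel, A. Tewari (2012). Deterministic MDPs with adversarial rewards and bandit feedback. *UAI*.
- O. Bouabdillah, C. Le Merdy (2024). Polygonal functional calculus for operators with finite peripheral spectrum. *Israel J. Math.*
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh (2019). Multi-scale online learning: theory and applications to online auctions and pricing. *JMLR*.
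- G. Chandrasekaran, A. Tewari (2023). Learning in online MDPs: is there a price for handling the communicating case? *UAI*.
- L. Chen, H. Luo, C.-Y. Wei (2021). Impossible tuning made possible: a new expert algorithm and its applications. *COLT*.
- M. Chrobak (1986). Finite automata and unary languages. *Theoret. Comput. Sci.*
- Y. Dai, H. Luo, L. Chen (2022). Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. *NeurIPS*.
- O. Dekel, J. Ding, T. Koren, Y. Peres (2014). Bandits with switching costs: $T^{2/3}$ regret. *STOC*.
- O. Dekel, E. Hazan (2013). Better rates for any adversarial deterministic MDP. *ICML*.
- T. Dick, A. György, C. Szepesvári (2014). Online learning in Markov decision processes with changing cost sequences. *ICML*.
- N. Dmitriev, E. Dynkin (1946). On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR*.
- E. Even-Dar, S. Kakade, Y. Mansour (2009). Online Markov decision processes. *Math. Oper. Res.*
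- S. Geulen, B. Vöcking, M. Winkler (2010). Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.
- S. Guiaşu (1971). Weighted entropy. *Rep. Math. Phys.*
- F. Karpelevich (1951). On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR*.
- T. Kocák, G. Neu, M. Valko, R. Munos (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*.
- M. Littman (1994). Memoryless policies: theoretical limitations and practical results. *Simulation of Adaptive Behavior*.
- G. Neu, A. György, C. Szepesvári, A. Antos (2014). Online Markov decision processes under bandit feedback. *IEEE Trans. Automat. Control*.
- P. Rashidinejad, Y. Tian (2024). Sail into the headwind: alignment via robust rewards and dynamic labels against reward hacking. arXiv:2412.09544.
- R. Yao (2002). A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models*.
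- A. Zimin, G. Neu (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*.

## A Additional Notation

The letter $C$ denotes absolute constants that may change between occurrences, and $\tilde O$ hides powers of $\Lambda$. Inequalities and squares of vectors are entrywise. The indicator vector of a state $y$ is $\mathbf 1_y$. In Appendix E, $\|\cdot\|$ is the maximum norm on $\mathbb C^n$ or the operator norm it induces.

## B Related Work

### B.1 Online MDPs

Even-Dar et al. (2009), Neu et al. (2014) and Dick et al. (2014) study online MDPs under uniform mixing. Entropy regularization of occupancy measures is also central to Zimin and Neu (2013).

For deterministic MDPs, Arora et al. (2012), Dekel and Hazan (2013) and Chandrasekaran and Tewari (2023) give efficient algorithms that learn over cycles of each length. Their bounds have higher powers of $n$ than ours. Our chasing step adapts the policy-switching routine of the last paper. Switching lazily through a coupling follows Geulen et al. (2010), and the offset in our loss estimator follows Kocák et al. (2014). Proposition 3 is in the spirit of Littman (1994).

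### B.2 Weighted Entropy

Weighted entropy has been used in online learning for experts whose losses have different scales (Bubeck et al., 2019; Chen et al., 2021), and Lemma 2 below is standard there. We take from Rashidinejad and Tian (2024) the choice of inverse-length weights to remove length from the guarantee.

### B.3 Structure of Finite Markov Chains

Dmitriev and Dynkin (1946) and Karpelevich (1951) located the eigenvalues of stochastic matrices using invariant polygons. Lemma 5 is a resolvent version of their argument. The contour in Lemma 6 is a standard tool for operators with finite peripheral spectrum (Bouabdillah and Le Merdy, 2024).

Theorem 2 resembles the normal form of Chrobak (1986), which describes unary automata by arithmetic progressions. In continuous time, where there are no exact periods, Yao (2002) bounds the growth of phase-type densities in terms of the number of states.

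## C Proofs for Non-Mixing

### C.1 Proof of Lemma 1

Consider the strongly connected graph of possible transitions, and let $d$ be its period. Put $L=n^2$, and take $s\in S_t$ and $y\in S_{t+L}$. Every walk from $s$ to $y$ has length congruent to $L$ modulo $d$.

Let $k\le n$ be the length of a cycle through $s$. Modulo $k$, the lengths of closed walks at $s$ form the subgroup generated by $d$. Hence some walk from $s$ to $y$ has length congruent to $L$ modulo $k$. A shortest such walk repeats no pair (state, time modulo $k$), so its length is below $nk\le L$. Prefixing copies of the cycle gives a walk of length exactly $L$. It can be followed with positive probability, and with probability one in a deterministic MDP.

Now suppose there is a waiting state, and put $h=\lceil2D\rceil$ and $L=2h$. By Markov's inequality, the learner reaches the waiting state within $h$ steps with probability at least $1/2$. By the same inequality, there is $j\in\{0,\dots,h\}$ such that the trip from there to $y$ takes exactly $j$ steps with probability at least $1/(2h+2)$. Waiting until step $L-j$ gives $p\ge1/(4h+4)$. ∎

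### C.2 Type I Non-Mixing: Proof of Proposition 1

**The instance.** Write $n=2k+1$ with $k$ even. The states are $0,\dots,2k$, and the start state is $2k$. Both actions lead from $j$ to $j+1$, with two exceptions. At $k-1$, the second action leads to $0$. At $2k$, the two actions lead to $0$ and to $k/2$.

Let $\pi_0$ and $\pi_1$ enter the ring $\{0,\dots,k-1\}$ at $0$ and at $k/2$ respectively, and stay in it. Call the learner *on* at time $t\ge1$ if it shares a state with one of them, and *off* otherwise.

The quantity $t-s_t$ modulo $k/2$ increases by one at each move out of $2k$ and is otherwise unchanged. It is the same for $\pi_0$ and $\pi_1$. A learner that parts from either policy must therefore traverse $k,\dots,2k$ at least $k/2$ times before it is on again. So it is off for at least $2B$ consecutive rounds, where $B=k^2/4$.

**The losses.** Divide rounds $1,\dots,GB$ into $G=\lfloor (T-1)/B\rfloor\ge16$ blocks. In each block, a fair coin selects one of the two policies. The state occupied by that policy has loss $0$, and all other states have loss $1$. Rounds outside the blocks have no loss. A *win* is a round inside a block with loss $0$.

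**The learner's wins.** Consider three kinds of blocks.

1. The learner is on in the first round. Its state is independent of the block's coin, and it cannot reach the other policy within the block. It has at most $B/2$ wins in expectation.
2. It is off in the first round and was on at some time in the previous block. It is then off throughout and has no wins.
3. It is off in the first round and on later in the block. It has at most $B$ wins.

Other blocks have no wins. Let $G_1,G_2,G_3$ count the three kinds. Between two blocks of the third kind there is one of the second kind, so $G_3\le G_2+1$. The expected number of wins is at most
$$\tfrac B2\,\mathbb E[G_1+2G_3]\le\tfrac B2(G+1).$$

By Khintchine's inequality, the better of $\pi_0,\pi_1$ has at least $\frac B2(G+\sqrt{G/2})$ wins in expectation. The expected regret is at least $\frac B2(\sqrt{G/2}-1)=\Omega(n\sqrt T)$, and some outcome of the coins attains this. ∎

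### C.3 Type II Non-Mixing: Proof of Proposition 2

The states are $0$ and $1$, and the start state is $0$. One action stays and one switches. A third action stays at $1$, and stays at $0$ with probability $\rho=2^{-2/T}$. State $1$ has loss $1$ in the first half of the horizon, state $0$ has loss $1$ in the second half, and the other losses vanish.

A sequence of period $1$ or $2$ pays exactly $T/2$. The policy that always plays the third action pays
$$\frac T2-(1-\rho^{T/2})\sum_{t<T/2}\rho^t\le\frac{3T}8.\qquad∎$$

### C.4 Proof of Proposition 3

We reduce from Max-Cut on a graph with vertices $1,\dots,v$. The states are $y_0,\dots,y_v$ and $z_0,\dots,z_{4v}$, and the start state is $z_0$. The transitions are as follows.

- From $z_l$ with $l\ge1$, the process moves to $z_{l-1}$.
- From $z_0$, it moves to a uniformly random $y_j$.
- At $y_i$ with $i\ge1$, action $a\in\{0,1\}$ leads to $z_{l(i,a)}$, where $l(i,a)=2v+2i+a-2$.
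- At $y_0$, one action waits and the other leads to $z_{4v}$.

The diameter is $O(v^2)$. Let $T=4v+3$. For every ordered pair $(i,j)$ of adjacent vertices and every $a$, the pair $(y_j,a)$ has loss $1$ at time $3+l(i,a)$. All other losses vanish.

The time of the second visit to $\{y_1,\dots,y_v\}$ identifies the state and action of the first visit, and no third visit occurs within the horizon. A stationary policy therefore pays $2/(v+1)^2$ times the expected number of edges whose endpoints receive the same action. This expression is multilinear in the action probabilities, so an optimal policy can be rounded to a maximum cut. ∎

## D Analysis of TEMPO

### D.1 Proof of Proposition 4

For $c_i\in[0,1]$ we have $0\le c_i\log(1/c_i)\le c_i\log N+1/N$. Multiplying by $w_i\le1$ and summing gives part 1.

For part 2, note that $|I\cap J_i|\le\lceil B/k_i\rceil\le2Bw_i$. By Cauchy–Schwarz, the left side is at most
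$$2B\sum_ic_i\sum_{t\in I\cap J_i}f_t(u[i])^2=2B\sum_{t\in I}\langle x_t(c),f_t^2\rangle.\qquad∎$$

### D.2 Regret and Stability of the Plans

Discard the beats whose coefficients vanish on all of $\mathcal C$. The remaining coordinates of each $c^b$ are positive, because $c\log c$ has slope $-\infty$ at zero. Define
$$\Phi_b(c)=\sum_{j<b}\langle g^j,c\rangle-\frac{H_w(c)}\eta,\qquad D_w(c',c)=\sum_iw_i\Big(c'_i\log\frac{c'_i}{c_i}-c'_i+c_i\Big).$$
First-order optimality of $c^b$ gives
$$\Phi_b(c)-\Phi_b(c^b)\ge D_w(c,c^b)/\eta\qquad\text{for all }c\in\mathcal C. \tag{3}$$

**Lemma 2 (Regret of the Plans).** *For every $c^*\in\mathcal C$,*
$$\sum_b\langle g^b,c^b-c^*\rangle\le\frac{V\log N+1}\eta+\eta B\sum_b\sum_{t\in I_b}\langle x_t(c^b),\hat\ell_t^{\,2}\rangle .$$

*Proof.* By (3),
$$\Phi_{b+1}(c^{b+1})-\Phi_b(c^b)\ge\langle g^b,c^{b+1}\rangle+D_w(c^{b+1},c^b)/\eta.$$
Sum over $b$, compare the last minimizer with $c^*$, and apply Proposition 4(1). The left side of the lemma is then at most
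$$\frac{V\log N+1}\eta+\sum_b\Big(\langle g^b,c^b-c^{b+1}\rangle-\frac{D_w(c^{b+1},c^b)}\eta\Big).$$
Maximizing the $b$-th term over all nonnegative $c^{b+1}$ gives
$$\sum_i\frac{w_ic^b_i}\eta\Big(e^{-\eta g^b_i/w_i}-1+\frac{\eta g^b_i}{w_i}\Big)\le\frac\eta2\sum_i\frac{c_i^b}{w_i}(g^b_i)^2,$$
since $g^b\ge0$. Proposition 4(2) finishes the proof. ∎

**Lemma 3 (Stability of the Plans).** *Under full information, for every $b$ and every block $I$,*
$$\sum_{t\in I}\|x_t(c^{b+1})-x_t(c^b)\|_1\le2\eta B^2 .$$

*Proof.* Write $c=c^b$, $c'=c^{b+1}$ and $\chi^2=\sum_iw_i(c_i-c'_i)^2/(c_i+c'_i)$. Cauchy–Schwarz and Proposition 4(2) with $f_t\equiv1$ show that, for every block $I$,
$$\sum_{t\in I}\|x_t(c)-x_t(c')\|_1\le\sum_i|c_i-c'_i|\,|I\cap J_i|\le2B\chi. \tag{4}$$
Add (3) for $b$ and for $b+1$, and use $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$. This yields $2\chi^2\le\eta\langle g^b,c-c'\rangle$. By (4) for the block $I_b$, the right side is at most $2\eta B\chi$. Hence $\chi\le\eta B$, and (4) gives the claim. ∎

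**Computation.** Put $\gamma=1/(mT)$. Program (2) is a convex program over a polytope in $(c,q)$ of polynomial size. The function $-H_w$ is $(1/n)$-strongly convex on $[0,1]^N$. The ellipsoid method therefore finds, in polynomial time, a feasible pair $(c,q^b)$ with $\|c-c^b\|_1\le\gamma$. Since $m\gamma\le\epsilon_t$, the flow $q^b$ satisfies
$$x_t(c^b)\le q^b_t+\gamma,\qquad\|q^b_t-x_t(c^b)\|_1\le2\epsilon_t . \tag{5}$$
We use no other property of $q^b$. Note also that $\sum_t\epsilon_t=O(M\Lambda)$.

### D.3 Chasing the Guide

A guide is a Markov process of pairs $\tilde u_t=(\tilde s_t,\tilde a_t)$. In each round it draws an action by a prescribed rule and moves according to $K$. It may then jump to another state by a prescribed rule.

**Lemma 4 (Chasing).** *Suppose that $\tilde s_t\in S_t$ for all $t$ and that the guide's rules are known $L$ rounds ahead. The learner can generate the guide, with its prescribed law, so that*
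$$\mathbb E\,\#\{t:u_t\ne\tilde u_t\}\le\tau\,\mathbb E\,\#\{\text{jumps}\}.$$
*A different initial state counts as a jump.*

*Proof.* While the two are together, the learner plays the guide's action, and the real transition serves as the guide's transition.

When a jump separates them, the learner makes an attempt. It simulates the next $L$ rounds of the guide with its own randomness. It then runs the policy, found by backward induction, that maximizes the probability of being in the guide's final state after exactly $L$ steps. It repeats attempts until one succeeds.

In both modes, each new transition of the guide has the correct law given everything generated so far. Each attempt succeeds with conditional probability at least $p$. Each chase thus lasts at most $L/p$ rounds in expectation, and each is started by a distinct jump. ∎

### D.4 Proof of Theorem 1

Let $c^*\in\mathcal C$ represent the comparator flow $q^*$. We may assume $n,\tau\le T$, since otherwise both bounds are trivial.

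**Full information.** Take $\hat\ell_t=\ell_t$, $B=n+\lceil\tau\rceil$ and $\eta=\sqrt{V\Lambda/(BT)}$. An incomplete last block costs at most $\min\{B,T\}\le\sqrt{BT}$, so we ignore it. The plans depend only on the losses and are therefore not random.

Set $q^{-1}=q^0=q^1$. Let $t_b\in I_b$ minimize $\|q_t^{b-1}-q_t^{b-2}\|_1$. In block $b$, the guide follows $q^{b-2}$ before $t_b$ and $q^{b-1}$ from $t_b$ on. At $t_b$ it jumps according to a maximal coupling of the two state marginals. Thus $\tilde u_t$ has law $q_t^{b-2}$ before $t_b$ and $q_t^{b-1}$ afterwards. The rules for block $b+1$ are known at the start of block $b$, and $B\ge L$, so Lemma 4 applies.

By Lemma 3 and (5), any two consecutive plans differ on $I_b$ by at most
$$\Delta_b=2\eta B^2+4\sum_{t\in I_b}\epsilon_t$$
in total $\ell_1$ distance. The guide's expected loss on $I_b$ therefore exceeds that of $q^b$ by at most $2\Delta_b$. Its jump probability is at most $\Delta_b/B$, so chasing costs at most $\Delta_b$. By (5), the loss of $q^b$ on $I_b$ is at most $\langle g^b,c^b\rangle+2\sum_{t\in I_b}\epsilon_t$.

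Since $x_t(c^*)\le q^*_t$, the sum $\sum_b\langle g^b,c^*\rangle$ is at most the comparator's loss. Lemma 2 now bounds the excess loss by
$$\frac{V\log N+1}\eta+7\eta BT+14\sum_t\epsilon_t=O\big(\sqrt{VBT\Lambda}+M\Lambda\big).$$

**Bandit feedback.** Take
$$B=n+\Big\lceil\Big(\frac{\tau^2T}{Vm\Lambda}\Big)^{1/3}\Big\rceil,\qquad\eta=\sqrt{\frac{V\Lambda}{BmT}} .$$
In each block, start a fresh guide from the state marginal of $q^b$ and let it follow $q^b$. By Lemma 4, chasing costs at most $\tau$ per block. For $t\in I_b$, define
$$\hat\ell_t(u)=\frac{\ell_t(u)\,\mathbb 1\{u_t=\tilde u_t=u\}}{q^b_t(u)+\gamma}. \tag{6}$$
Given the history before block $b$, the pair $\tilde u_t$ has law $q^b_t$. Together with (5), this gives, conditionally on that history,
$$\mathbb E\,\hat\ell_t\le\ell_t,\qquad\mathbb E\langle x_t(c^b),\hat\ell_t^{\,2}\rangle\le m .$$

The learner's loss satisfies $\ell_t(u_t)\le\mathbb 1\{u_t\ne\tilde u_t\}+\langle\hat\ell_t,q_t^b+\gamma\rangle$. The vector $q_t^b+\gamma-x_t(c^b)$ is nonnegative and has $\ell_1$ norm at most $3\epsilon_t$. So the learner's expected loss is at most
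$$\mathbb E\sum_b\langle g^b,c^b\rangle+3\sum_t\epsilon_t+\tau\Big(\frac TB+1\Big).$$
Also, $\mathbb E\sum_b\langle g^b,c^*\rangle$ is at most the comparator's loss. By Lemma 2, the excess loss is at most
$$\frac{V\log N+1}\eta+\eta BmT+\tau\Big(\frac TB+1\Big)+3\sum_t\epsilon_t .$$
Substituting $B$ and $\eta$, and using $\tau\le\tau^{1/3}T^{2/3}$, gives the stated bound. ∎

## E Proof of the Structure Theorem

Let $P$ be the $n\times n$ transition matrix of a stationary policy $\pi$, and let $\mu_t=\mu_0P^t$ be its state distribution at time $t\ge0$. Put $Q=32n$, and let $\Omega$ be the set of roots of unity of order at most $Q$. Then $|\Omega|\le Q^2$. Let $d(\theta)$ be the angular distance from $e^{\mathrm i\theta}$ to $\Omega$.

### E.1 A Resolvent Bound

**Lemma 5.** *There is an absolute constant $C_1\ge30$ such that, for all $\theta\in\mathbb R$ and $f\in\mathbb C^n$,*
$$\|(e^{\mathrm i\theta}-P)f\|\ge\frac{d(\theta)}{C_1n}\|f\| .$$

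*Proof.* Let $\|f\|=1$ and $\varepsilon=\|(e^{\mathrm i\theta}-P)f\|$. Consider the support function
$$h(\varphi)=\max_x\operatorname{Re}\big(e^{-\mathrm i\varphi}f(x)\big)$$
of the polygon spanned by the values of $f$. It is $1$-Lipschitz and has maximum $1$. The values of $Pf$ lie in the polygon, so $h(\varphi-\theta)\le h(\varphi)+\varepsilon$ for all $\varphi$.

By Dirichlet's approximation theorem, there is $1\le j\le Q$ with $j\theta\equiv\delta\pmod{2\pi}$ and $|\delta|\le2\pi/Q$. Then $d(\theta)\le|\delta|/j$, and iterating the last inequality gives
$$h(\varphi-\delta)\le h(\varphi)+j\varepsilon. \tag{7}$$
It suffices to prove $|\delta|\le Cnj\varepsilon$. We may assume $|\delta|>30j\varepsilon$.

Start at a maximizer of $h$ and take at most $2\pi/|\delta|$ steps of size $\delta$. By (7), $h\ge1-2\pi/30$ at all these points. Every angle is within $|\delta|<0.2$ of one of them, so $h\ge1/2$ everywhere.

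The normal cones of the polygon therefore divide the circle into at most $n$ arcs. On each arc, $h(\varphi)=\rho\cos(\varphi-\alpha)$ with $\rho\in[1/2,1]$ and $|\varphi-\alpha|\le\pi/3$.

Let $G(\varphi)=h(\varphi-\delta)-h(\varphi)$. Since $\int G=0$ and $G\le j\varepsilon$, we have $\int|G|\le4\pi j\varepsilon$. On an arc of length $l$, both $\varphi$ and $\varphi-\delta$ lie in the arc for an interval of $\varphi$ of length $(l-|\delta|)_+$. On that interval,
$$|G(\varphi)|=2\rho\,|\sin(\delta/2)|\,|\sin(\varphi-\alpha-\delta/2)|\ge|\delta|\,|\varphi-\alpha-\delta/2|/C .$$
The arc thus contributes at least $|\delta|(l-|\delta|)_+^2/C$ to $\int|G|$. The numbers $(l-|\delta|)_+$ sum to at least $2\pi-n|\delta|\ge\pi$. Cauchy–Schwarz gives $\int|G|\ge|\delta|/(Cn)$, and hence $|\delta|\le Cnj\varepsilon$. ∎

### E.2 Smooth Envelopes

Set $\kappa=1/(4C_1n)$.

**Lemma 6.** *There are smooth matrix-valued functions $E_\omega(t)$, $\omega\in\Omega$, such that $P^t=\sum_\omega\omega^tE_\omega(t)$ for all integers $t\ge0$. For real $0<t\le2T$ and integers $r\ge1$,*
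$$\|E_\omega^{(r)}(t)\|\le Cn\,r!\Big(\frac2{\kappa t}\Big)^r,\qquad\|E_\omega(t)(P-\omega)\|\le\frac{Cn^2}t. \tag{8}$$

*Proof.* Write $d=d(\theta)$ and $v=1/T+\kappa d$. We first show that
$$\|(z-P)^{-1}\|\le3/v\quad\text{whenever }z=e^{\sigma+\mathrm i\theta}\text{ and }\sigma\ge1/T-\kappa d. \tag{9}$$
If $\sigma\ge\kappa d$, then $v\le3\sigma\le3(|z|-1)$, and (9) follows from $\|P\|=1$. Otherwise $|\sigma|\le\kappa d$ and $v\le3\kappa d$. Then $|z-e^{\mathrm i\theta}|\le2\kappa d$, and Lemma 5 gives $\|(z-P)f\|\ge2\kappa d\|f\|$. This proves (9).

The spectrum of $P$ thus lies inside the closed curve $z(\theta)=\exp(1/T-\kappa d(\theta)+\mathrm i\theta)$. Divide this curve into pieces $\Gamma_\omega$ according to the point $\omega\in\Omega$ nearest to $e^{\mathrm i\theta}$. On $\Gamma_\omega$, write $z=\omega e^\zeta$, where $\zeta=1/T-\kappa|\xi|+\mathrm i\xi$ and $|\xi|=d(\theta)$. Define
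$$E_\omega(t)=\frac1{2\pi\mathrm i}\int_{\Gamma_\omega}e^{t\zeta}(z-P)^{-1}\,dz .$$
Cauchy's formula gives $P^t=\sum_\omega\omega^tE_\omega(t)$.

For $0<t\le2T$ we have $|e^{t\zeta}|\le e^4e^{-tv}$ and $|\zeta|\le2v/\kappa$. On each half of $\Gamma_\omega$ we also have $|dz|\le C\,|dv|/\kappa$. By (9),
$$\|E^{(r)}_\omega(t)\|\le\frac C\kappa\Big(\frac2\kappa\Big)^r\int_0^\infty v^{r-1}e^{-tv}\,dv ,$$
which gives the first bound in (8).

For the second bound, use the identity
$$(z-P)^{-1}(P-\omega)=(z-\omega)(z-P)^{-1}-I.$$
Since $|z-\omega|\le e|\zeta|$, the first term contributes at most $C/(\kappa^2t)$, as in the case $r=1$. The second term has the antiderivative $-\omega e^{(t+1)\zeta}I/(t+1)$ and contributes at most $C/t$. ∎

### E.3 One Period per State

**Lemma 7.** *Every state $y$ has a period $k=k(y)\le n$ such that, for all integers $1\le t\le2T$,*
$$\Big|\mu_t(y)-\sum_{\omega^k=1}\omega^t\mu_0E_\omega(t)\mathbf 1_y\Big|\le\frac{M_0}t,\qquad M_0=Cn^6\Lambda .$$

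*Proof.* Let $R\ge1$ be the return time to $y$, and let $\sigma\ge0$ be the hitting time of $y$. Put $\delta_0=1/(2\log_2n+2)$. Call a positive integer $j$ *likely* if
$$\mathbb P_y(R<\infty,\ j\mid R)>1-\delta_0.$$
Let $k$ be the least common multiple of the likely integers, with $k=1$ if there are none.

**The period is at most $n$.** Suppose not. Choose likely integers one at a time, each at least doubling the least common multiple, until this multiple $k'$ exceeds $n$. At most $\log_2n+1$ integers are chosen. By a union bound, $\mathbb P_y(R<\infty,\ k'\mid R)>1/2$.

Let $h(x,l)=\mathbb P_x(\sigma<\infty,\ \sigma\equiv-l \bmod k')$. Conditioning on the first step gives a state $x_1$ with $h(x_1,1)>1/2$. If $h(x_l,l)>1/2$ and $1\le l<k'$, then $x_l\ne y$. Conditioning on the next step then gives a state $x_{l+1}$ with $h(x_{l+1},l+1)>1/2$.

A state can have only one residue of probability above $1/2$. So $x_1,\dots,x_{k'}$ are distinct, which contradicts $k'>n$.

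**The other roots contribute little.** Let $\omega\in\Omega$ have order $j$, and suppose $\omega^k\ne1$. Then $j\ge2$ and $j$ is not likely. For $F=\mathbb E_y[\omega^{-R};R<\infty]$, this gives
$$\operatorname{Re}(1-F)\ge\delta_0\min\{1,\,1-\cos(2\pi/j)\}\ge\delta_0/Q^2 .$$
Let $f(x)=\mathbb E_x[\omega^{-\sigma};\sigma<\infty]$. Then $\|f\|\le1$, and conditioning on the first step gives $(\omega-P)f=\omega(1-F)\mathbf 1_y$. By (8),
$$|\mu_0E_\omega(t)\mathbf 1_y|\le\frac{\|E_\omega(t)(P-\omega)\|}{|1-F|}\le\frac{Cn^4\Lambda}t .$$
Summing over at most $Q^2$ such roots proves the lemma. ∎

### E.4 Proof of Theorem 2

We need one elementary fact about polynomials.

**Lemma 8.** *Let $h$ be a real polynomial of degree less than $r$, and let $J$ be an arithmetic progression with $|J|\ge9r^2$. Then*
$$\max_J|h|\le\frac{32r^2}{|J|}\sum_{t\in J}|h(t)| .$$

*Proof.* Let $\lambda$ be the length of the interval spanned by $J$, and let $H$ be the maximum of $|h|$ on it. Markov's polynomial inequality states that $|h'|\le2r^2H/\lambda$ there. Hence $|h|\ge H/2$ on a subinterval of length $\lambda/(4r^2)$. This subinterval contains at least $\lfloor(|J|-1)/(4r^2)\rfloor\ge|J|/(16r^2)$ points of $J$. ∎

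**Windows.** Take $r=\lceil C_2\Lambda\rceil$ for a large absolute constant $C_2$. Choose an integer $t_0=O(n^7\Lambda^2)$ with
$$t_0\ge n(M_0+1),\qquad \kappa t_0/4\ge18nr^2.$$
For $t<t_0$ we use no beats. The error there is $1\le t_0/(t+1)$.

Cover the rounds $t_0\le t<T$ by consecutive windows $W=\{a,\dots,a+\lfloor\kappa a/4\rfloor\}$. The starting points grow by a factor of at least $1+\kappa/4$, so there are $O(n\Lambda)$ windows. Each $t\in W$ satisfies $t+1\le2a\le2T$.

**Polynomial approximation.** Fix a window $W$, a state $y$ with period $k$, and a residue $j$ modulo $k$. Let $W_j=\{t\in W:t\equiv j \bmod k\}$, so that $|W_j|\ge|W|/(2k)\ge9r^2$. Let $h$ be the Taylor polynomial of degree $r-1$, at the point $a$, of the function
$$t\mapsto\operatorname{Re}\sum_{\omega^k=1}\omega^j\mu_0E_\omega(t)\mathbf 1_y .$$
By (8), the remainder on $W$ is at most $Cn^22^{-r}\le1/T$. With Lemma 7, this gives
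$$|\mu_t(y)-h(t)|\le\varepsilon_W:=(M_0+1)/a\qquad\text{for }t\in W_j .$$

Define $x_t(y)=(h(t)-\varepsilon_W)_+$ for $t\in W_j$. Then $0\le x_t(y)\le\mu_t(y)$, and
$$\sum_y\big(\mu_t(y)-x_t(y)\big)\le2n\varepsilon_W\le\frac{4t_0}{t+1}.$$

**Decomposition into beats.** On $W_j$ we have
$$x_t(y)=\int_0^{\max_{W_j}|h|}\mathbb 1\{h(t)>\varepsilon_W+s\}\,ds .$$
Each superlevel set of $h$ is a union of at most $r$ intervals. It therefore meets $W_j$ in at most $r$ progressions with difference $k$. So $x_\cdot(y)$ is, on $W_j$, a nonnegative combination of such progressions with total coefficient at most $r\max_{W_j}|h|$. By Lemma 8, this total is at most
$$\frac{64r^3k}{|W|}\sum_{t\in W_j}\big(\mu_t(y)+\varepsilon_W\big).$$

The weight $1/k$ cancels the factor $k$. Summing over residues and states, the window has weighted mass at most $64r^3(1+n\varepsilon_W)\le128r^3$. Summing over windows gives $V=O(n\Lambda^4)$.

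Finally, truncate the progressions at $T-1$, and split each coefficient at state $y$ among the actions in proportion to $\pi(\cdot\mid y)$. Neither step increases the weighted mass. The resulting coefficients satisfy (1) for $q^\pi$ with $M=4t_0$. ∎

## F TEMPO Pseudocode

**Algorithm 1: TEMPO**

**Inputs:** the MDP, the horizon $T$, catch-up parameters $(L,p)$, and budgets $(V,M)$.

1. Set $B$ and $\eta$ as in Appendix D.4.
2. For each block $b=1,2,\dots$:
   - Solve (2) to obtain a flow $q^b$ that satisfies (5).
   - *Full information.* Let the guide follow $q^{b-2}$, and switch it to $q^{b-1}$ at time $t_b$ by a maximal coupling. Here $q^{-1}=q^0=q^1$.
   - *Bandit feedback.* Start a fresh guide from $q^b$, and let it follow $q^b$.
   - In each round, accompany or chase the guide as in Lemma 4.
   - Form $g^b$ from $\hat\ell_t=\ell_t$ under full information, or from (6) under bandit feedback.
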